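# Multi-Feedback Bandits with Probabilistic Contexts: A Counterexample and a Short Regret Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-feedback bandit with probabilistic contexts, the agent sees only a distribution over contexts, and a time-varying utility turns a vector of feedbacks into its reward. The main theorem of Yang, Yang and Ren (IJCAI 2020) asserts that a kernelized upper confidence bound (UCB) rule has regret $\mathcal O(\sqrt{T\log T})$ in this setting. We show that the theorem is false as stated: the rule can have linear regret with two arms, two contexts and one feedback. We then prove the asserted rate, with high probability and under weaker hypotheses, for a multiplicative-weights rule. The proof consists of a rounding step, a one-round inequality and Markov's inequality. It also gives the explicit bound of the original theorem for all large horizons, and for every $T\ge3$ under a normalization. We show that no algorithm meets that explicit bound without some such restriction.

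## 1 Introduction

A contextual bandit agent uses side information to decide which arm to play. This information often comes from a classifier or a forecast, so the agent knows only the probability of each candidate context [Kirschner and Krause, 2019]. An arm may also return several signals, such as latency and energy, whose relative importance changes over time.

[Yang *et al.*, 2020] combines these two features in one model. Its Theorem 4.1 states a sub-linear regret bound for a kernelized UCB rule. The argument passes through concentration for kernel ridge regression, optimism, a comparison of two confidence widths and a log-determinant bound.

The comparison of widths is wrong, and the theorem fails with it (Theorem 5.1). No proof of the literal statement can therefore exist. To keep both the hypotheses and the regret guarantee, one must change the algorithm.

We make such a change and obtain a much shorter analysis (Theorem 4.1). Our agent holds a weight on each discretized table of feedback values and updates it by a quadratic polynomial. We show that the exponentiated regret, divided by the weight of a nearly correct table, grows slowly in expectation. No confidence set, matrix inequality, concentration lemma or union bound is needed, and no outside result is cited in the proof.

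The price is computation, since the number of tables is exponential in the numbers of arms, contexts and feedbacks. For completeness, Section 5.3 derives an efficient UCB repair from standard tools, with a weaker guarantee.

## 2 Problem Formulation

There are $K\ge2$ arms, $N$ contexts $x^1,\dots,x^N$ and $J$ feedbacks. At round $t\le T$, the agent is shown a distribution $P_t$ over the contexts and a utility $U_t:\mathbb R^J\to\mathbb R$. Both may depend on the past. A hidden context $X_t\sim P_t$ is drawn, and playing arm $a$ returns

$$\mathbf f_{a,t}=\mathbf g_a(X_t)+\boldsymbol\epsilon_t\in\mathbb R^J,$$

where $\boldsymbol\epsilon_t$ is fresh noise with independent centered Gaussian coordinates. We write $\mathbb E_t$ for expectation given the past, $P_t$ and $U_t$.

Each feedback function has the form $g_a^j(x)=\phi^j(x)^\top\theta_a^j$, where $\|\theta_a^j\|\le c$ and the kernel of $\phi^j$ is bounded by $c_k$. We use only the consequence

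$$|g_a^j(x)|\le B:=c\sqrt{c_k}.$$

Each $U_t$ is $L$-Lipschitz on $[-B,B]^J$ in the Euclidean norm and satisfies $\mathbb E_\epsilon[U_t(\mathbf f_{a,t})]=U_t(\mathbb E_\epsilon[\mathbf f_{a,t}])$. The expected reward of arm $a$ and the regret of the played arms $a_1,\dots,a_T$ are thus

$$r_{a,t}=\sum_{i=1}^N P_t(x^i)\,U_t(\mathbf g_a(x^i)),\qquad R_T=\sum_{t=1}^T\Big(\max_a r_{a,t}-r_{a_t,t}\Big).\tag{1}$$

**The original claim.** Theorem 4.1 of [Yang *et al.*, 2020] further assumes that $U_t(\mathbf f_{a,t})\in[0,1]$ and that the features are nonnegative. It asserts that, with probability $1-\delta$, the UCB rule of that paper satisfies

$$R_T\le\mathcal B_T:=2L\beta JKN\sqrt{2qT\Gamma},\tag{2}$$

where

$$\beta=\sqrt{\tfrac12\log\tfrac{2TJK}{\delta}}+c\sqrt\lambda,\qquad q=\max\Big(1,\frac{c_k}\lambda\Big),\qquad \Gamma=\gamma_m\log\frac{(T+1)c_k+\lambda}{d^{1/\gamma_m}\lambda}.$$

Here $\lambda>0$ is a ridge parameter and $\gamma_m\in\{1,\dots,N\}$ is the largest rank of the kernel matrices. The constants $c$ and $d$ are not defined there. In [Deshmukh *et al.*, 2017], on which the argument relies, $c$ is the norm bound above and the analogue of $\Gamma$ has $d=1$. We allow any fixed $d>0$.

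The theorem also asserts the rate $\mathcal O(\sqrt{T\log T})$. This is stronger than (2), because the growth of $\beta$ makes $\mathcal B_T$ of order $\sqrt T\log T$. We address both assertions.

**A weaker hypothesis.** We drop the nonnegativity of the features. In place of boundedness, we assume that the agent knows a scale $S>0$ and, at round $t$, a center $u_t$ such that

$$\mathbb E_t\big[(U_t(\mathbf f_{a,t})-u_t)^2\big]\le S^2\quad\text{for every arm }a.\tag{3}$$

The original hypothesis gives (3) with $u_t=S=1/2$. Condition (3) also covers the linear and product utilities that motivate the model, which are unbounded under Gaussian noise. If the noise variances are at most $\sigma^2$, take $u_t=0$, with $S=L\sqrt{J(B^2+\sigma^2)}$ for a linear utility and $S=(B^2+\sigma^2)^{J/2}$ for the product.

## 3 Algorithm

We first replace the unknown feedback functions by finitely many candidates, and then describe how the candidates are weighted.

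### 3.1 Feedback Discretization

Divide $[-B,B]$ into $T$ equal intervals. A *table* $h$ assigns the midpoint $h_a^j(x^i)$ of one of these intervals to every triple $(a,j,i)$. There are $M=T^{JKN}$ tables. At round $t$, table $h$ predicts rewards and recommends an arm by

$$r^h_{a,t}=\sum_{i=1}^N P_t(x^i)\,U_t(\mathbf h_a(x^i)),\qquad \pi_t(h)=\arg\max_a r^h_{a,t},\tag{4}$$

with ties going to the smallest index.

### 3.2 Multi-Feedback Probabilistic Contextual Weighting

The update uses the polynomial $\psi(z)=1+z+z^2/2$ of [Catoni, 2012]. It is positive on $\mathbb R$ and satisfies

$$\psi(z)\psi(-z)=1+z^4/4\ge1.\tag{5}$$

**Algorithm 1** Multi-Feedback Probabilistic Contextual Weighting

Set $\eta=\sqrt{2\log(M/\delta)/(3KT)}$, $\kappa=\eta^2/2$ and $w_1(h)=1/M$ for every table $h$. For $t=1,\dots,T$:

1. Observe $P_t$ and $U_t$. For each arm $a$, compute
$$v_a=\sum_{h:\,\pi_t(h)=a}w_t(h),\qquad p_a=\frac{v_a+\kappa}{1+K\kappa}.$$
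2. Play $a_t\sim p$ and set $y=(U_t(\mathbf f_{a_t,t})-u_t)/S$.
3. Set $z_{a_t}=\eta y/p_{a_t}$, and $z_a=0$ for all other arms.
4. For each table $h$, with $a=\pi_t(h)$, set
$$w_{t+1}(h)=w_t(h)\,\frac{p_a}{v_a}\,\frac{\psi(z_a)}{W},$$
where $W$ makes the new weights sum to one.

All weights stay positive, so $v_a>0$ in step 4. The factor $p_a/v_a$ favors tables whose recommended arm is rarely played. In the analysis, it cancels the variance of their reward estimates.

## 4 Regret Analysis

We state the bound, compare it with (2), and then give the complete proof.

### 4.1 Cumulative Regret Bound

**Theorem 4.1.** *In the setting of Section 2, assume (3) and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_T\le S\sqrt{6KT\big(JKN\log T+\log(1/\delta)\big)}+2LB\sqrt J=\mathcal O(\sqrt{T\log T}).\tag{6}$$

*Under the hypotheses of Theorem 4.1 of [Yang et al., 2020], this holds with $S=1/2$.*

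**Corollary 4.2.** *If $\Gamma\ge\frac32\max\{1,S^2/(L^2J)\}$, then Algorithm 1 satisfies (2) with probability at least $1-\delta$.*

**Remark 4.1.** Since $\Gamma\to\infty$, the condition of the corollary holds for all large $T$, uniformly in $\delta$. It holds for every $T\ge3$ if $d=1$, $\lambda\le c_k$ and $S\le L\sqrt J$, because $\log5>3/2$. For utilities in $[0,1]$, the last requirement reads $L\sqrt J\ge1/2$. Remark 5.3 shows that some restriction is unavoidable.

**Remark 4.2.** The leading term of (6) scales as $K\sqrt{JN}$, compared with $KJN\sqrt{\gamma_m}$ in (2). The proof does not use that the noise is Gaussian.

### 4.2 Proof

One lemma is needed.

**Lemma 4.3** (One-Round Inequality)**.** *Let $\eta\le1/3$. For every table $h$ and round $t$, with $b=\pi_t(h)$,*

$$\mathbb E_t\left[e^{\eta(r_{b,t}-r_{a_t,t})/S}\,\frac{w_t(h)}{w_{t+1}(h)}\right]\le e^{3K\eta^2/2}.$$

*Proof.* Put $m_a=(r_{a,t}-u_t)/S$. Given $a_t=a$, the variable $y$ has mean $m_a$ and second moment at most $1$. In particular, $|m_a|\le1$. By steps 4 and 1,

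$$\frac{w_t(h)}{w_{t+1}(h)}=\frac{v_b}{p_b}\cdot\frac W{\psi(z_b)},\qquad \frac{v_b}{p_b}=1+K\kappa-\frac\kappa{p_b}.\tag{7}$$

The normalizer satisfies $W\le\sum_ap_a\psi(z_a)=1-p_{a_t}+p_{a_t}\psi(z_{a_t})$. If $a_t\ne b$, then $\psi(z_b)=1$, so

$$\frac W{\psi(z_b)}\le1+\eta y+\frac{\kappa y^2}{p_{a_t}}.$$

If $a_t=b$, then (5) gives

$$\frac W{\psi(z_b)}\le p_b+(1-p_b)\psi(-z_b)\le1+\eta y-\frac{\eta y}{p_b}+\frac{\kappa y^2}{p_b^2}.$$

Averaging over $y$ and $a_t$, we get

$$\begin{aligned}
\mathbb E_t\left[e^{\eta(m_b-m_{a_t})}\frac W{\psi(z_b)}\right]
&\le\sum_ap_ae^{\eta(m_b-m_a)}(1+\eta m_a)-\eta m_b+(K-1)e^{2\eta}\kappa+\frac\kappa{p_b}\\
&\le e^{\eta m_b}-\eta m_b+(K-1)\eta^2+\frac\kappa{p_b}\\
&\le1+K\eta^2+\frac\kappa{p_b}.
\end{aligned}$$

The second line uses $1+x\le e^x$ and $e^{2/3}<2$. The third uses $e^x-x\le1+x^2$ for $|x|\le1$.

Now multiply by $v_b/p_b$ from (7) and apply $1+x\le e^x$ to both factors. The terms $\pm\kappa/p_b$ cancel, leaving $e^{K\eta^2+K\kappa}=e^{3K\eta^2/2}$. □

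*Proof of Theorem 4.1.* Fix a table $h$ whose entries are within $B/T$ of the true values $g_a^j(x^i)$. By (1), (4) and the Lipschitz condition, $|r^h_{a,t}-r_{a,t}|\le LB\sqrt J/T$ for all $a$ and $t$. Hence $\pi_t(h)$ is within $2LB\sqrt J/T$ of optimal in every round, and

$$R_T\le SD+2LB\sqrt J,\qquad\text{where}\quad D=\frac1S\sum_{t=1}^T\big(r_{\pi_t(h),t}-r_{a_t,t}\big).$$

It remains to show that $D\le3K\eta T=\sqrt{6KT\log(M/\delta)}$ with probability at least $1-\delta$.

If $\eta>1/3$, this always holds, because $D\le2T$ by (3) and $K\ge2$. Otherwise, we use $w_{T+1}(h)\le1$ and apply Lemma 4.3 for $t=T,\dots,1$:

$$\mathbb E\big[e^{\eta D}\big]\le\mathbb E\left[\frac{e^{\eta D}}{w_{T+1}(h)}\right]\le Me^{3K\eta^2T/2}.$$

By Markov's inequality, with probability at least $1-\delta$,

$$\eta D\le\log(M/\delta)+\tfrac32K\eta^2T=3K\eta^2T.\qquad\square$$

*Proof of Corollary 4.2.* Put $\Lambda=\log(2TJK/\delta)$. Expanding $\beta$ and using $q\ge1$ and $\lambda q\ge c_k$ gives

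$$\mathcal B_T\ge2LJKN\sqrt{T\Gamma\Lambda}+2LBJKN\sqrt{2T\Gamma}.$$

The first term of (6) is at most $K\sqrt{6S^2JNT\Lambda}$. This is at most the first term above, since $6S^2\le4L^2J\Gamma$. The second term of (6) is at most the second term above, since $\Gamma\ge1$. □

## 5 Results for UCB

We now show that the change of algorithm was necessary.

### 5.1 A Two-Context Instance

Write $\|x\|_A=\sqrt{x^\top Ax}$ and $\mu_s=\sum_iP_s(x^i)\phi(x^i)$. For $J=1$, the rule of [Yang *et al.*, 2020] computes

$$\mathbf C_{a,t}=\lambda\mathbf I+\sum_{s<t:\,a_s=a}\mu_s\mu_s^\top,\qquad\hat\theta_{a,t}=\mathbf C_{a,t}^{-1}\sum_{s<t:\,a_s=a}\mu_sf_{a,s}.$$

It plays an arm maximizing

$$\sum_iP_t(x^i)\,U_t\big(\phi(x^i)^\top\hat\theta_{a,t}\big)+L\beta\,\omega_{a,t},\qquad\text{where}\quad\omega_{a,t}=\sum_iP_t(x^i)\,\|\phi(x^i)\|_{\mathbf C_{a,t}^{-1}}.\tag{8}$$

Take two arms and two contexts, with $\phi(x^1)=(1,0)^\top$, $\phi(x^2)=(0,1)^\top$ and $c_k=1$. Let $P_1=(1,0)$, and let $P_t=(\frac12,\frac12)$ for $t\ge2$.

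The arms tie in round 1. Whatever the tie-breaking rule, one of them is played with probability at least $1/2$. Call it the *good* arm and give it $g\equiv5\pi/2$. Give the other, *bad* arm $g\equiv0$. Any fixed $c\ge5\pi/\sqrt2$ bounds the parameter norms.

Let the noise have any variance $\sigma^2\ge0$, and put $\rho=e^{-\sigma^2/2}$. In every round, use the utility

$$U(z)=\frac12+\frac{\sin z+\alpha\sin3z}4,\qquad\alpha=\frac1{1+\rho+\dots+\rho^8}\in(0,1).$$

This function takes values in $[0,1]$ and is Lipschitz with $L=1$. Moreover,

$$\mathbb E\,U(z+\epsilon)=\frac12+\frac{\rho\sin z+\alpha\rho^9\sin3z}4.$$

This equals $U(z)$ at $z=0$. It also does at $z=5\pi/2$, because $\rho-\alpha\rho^9=1-\alpha$. All hypotheses of the original theorem therefore hold. Each play of the bad arm costs $\Delta=(1-\alpha)/4>0$.

### 5.2 Linear Regret

**Theorem 5.1.** *For every $\lambda>0$ there is an $n_0$ such that, for all large $T$, rule (8) on the instance above satisfies*

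$$R_T\ge\Delta(T-1-n_0)$$

*with probability at least $1/2$. Hence Theorem 4.1 of [Yang et al., 2020] fails for every fixed $\delta<1/2$ and $d>0$.*

*Proof.* Suppose that the good arm is played in round 1. For $t\ge2$, the width $\omega_{a,t}$ is the average of the square roots of the diagonal entries of $\mathbf C_{a,t}^{-1}$. If an arm has been played $n$ times after round 1 and $s=n/4$, its matrix is

$$\mathbf C_{\rm bad}=\begin{pmatrix}\lambda+s&s\\s&\lambda+s\end{pmatrix}\qquad\text{or}\qquad\mathbf C_{\rm good}=\begin{pmatrix}\lambda+1+s&s\\s&\lambda+s\end{pmatrix}.$$

Both diagonal entries of $\mathbf C_{\rm bad}^{-1}$ equal $\frac{\lambda+s}{\lambda(\lambda+2s)}>\frac1{2\lambda}$. So the width of the bad arm always exceeds $(2\lambda)^{-1/2}$.

The diagonal entries of $\mathbf C_{\rm good}^{-1}$ are

$$\frac{\lambda+s}{\lambda(\lambda+1)+(2\lambda+1)s}\qquad\text{and}\qquad\frac{\lambda+1+s}{\lambda(\lambda+1)+(2\lambda+1)s},$$

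and both tend to $1/(2\lambda+1)$. Hence there are $n_0$ and $\tau>0$, depending only on $\lambda$, such that the good arm has width at most $(2\lambda)^{-1/2}-\tau$ when $n=n_0$.

For large $T$ we have $L\beta\tau>1$, while the first term of (8) always lies in $[0,1]$. Once the good arm reaches $n=n_0$, the bad arm therefore has the larger index in every remaining round, whatever feedback is observed. □

For $\lambda=1$, one can take $n_0=24$ and $\tau=0.094$. Since $\beta>c>11$, the good arm is then played at most 25 times on this event, at every horizon.

**Remark 5.1** (The faulty step). Eqn. (22) of [Yang *et al.*, 2020] treats $x\mapsto x^\top\mathbf C^{-1}x$ as coordinatewise increasing on nonnegative vectors. This fails when $\mathbf C^{-1}$ has negative entries. For the bad arm above, the left side of that inequality exceeds $1/(8\lambda)$, while its right side is $1/(2\lambda+n)$.

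**Remark 5.2** (Linear utilities). The failure persists for $U(z)=z/8$. With $\mu=(\frac12,\frac12)^\top$, the first term of (8) is then $\mu^\top\hat\theta_{a,t}/8$ for $t\ge2$. Draw each arm's feedbacks for the rounds after the first in advance, as an i.i.d. sequence with running means $\bar f_{a,n}$. Since $\|\mathbf C_{a,t}^{-1}\|\le1/\lambda$ and $n\mu^\top\mathbf C_{a,t}^{-1}\mu\le1$,

$$|\mu^\top\hat\theta_{a,t}|\le|f_{a_1,1}|/\lambda+\sup_n|\bar f_{a,n}|.$$

The right side is almost surely finite by the strong law of large numbers. Given that the good arm is played first, its distribution does not depend on $T$. As $L\beta\tau\to\infty$, the same proof gives linear regret with probability at least $1/2-o(1)$.

**Remark 5.3** (No algorithm satisfies (2) for all parameters). Keep the two contexts, with $P_t=(\frac12,\frac12)$ in all rounds, utility $U(z/T)$ for the $U$ of Section 5.1, and noise $T\epsilon$. Let all feedback functions vanish, except that $g_{a^*}(x^2)=5\pi T/2$ for one unknown arm $a^*$. Take $L=1/T$, $c=5\pi T/2$, $\lambda=1$ and $\delta=2^{-T-2}$. Then $L\beta=\mathcal O(1)$, so $\mathcal B_T=o(T)$.

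With probability $2^{-T}$ every context is $x^1$, and then the observations do not depend on $a^*$. For one of the two choices of $a^*$, the algorithm plays the other arm at least $T/2$ times with conditional probability at least $1/2$. Thus $R_T\ge\Delta T/4$ with probability at least $2^{-T-1}>\delta$.

### 5.3 An Efficient Repair

UCB can be retained at the cost of a factor $\sqrt{\log T}$ and stronger hypotheses. Following [Kirschner and Krause, 2019], we use the width of the mean feature in place of the mean of the widths. To handle nonlinear utilities, we score the old feedbacks with the current utility before regressing. Nothing above depends on this subsection.

Regard $P_t$ as a vector in $\mathbb R^N$, and define

$$\mathbf V_{a,t}=\mathbf I+\sum_{s<t:\,a_s=a}P_sP_s^\top,\qquad\hat\nu_{a,t}=\mathbf V_{a,t}^{-1}\sum_{s<t:\,a_s=a}P_s\,U_t(\mathbf f_{a,s}).$$

**Proposition 5.2.** *Suppose that $U_1,\dots,U_T$ are fixed in advance and take values in $[0,1]$. Let $\beta'=\sqrt N+\frac12\sqrt{N\log(1+T)+2\log(KT/\delta)}$. With probability at least $1-\delta$, the rule maximizing $P_t^\top\hat\nu_{a,t}+\beta'\|P_t\|_{\mathbf V_{a,t}^{-1}}$ satisfies*

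$$R_T\le2\beta'\sqrt{2KNT\log(1+T)}.$$

*Proof.* We use Theorem 2 of [Abbasi-Yadkori *et al.*, 2011]. Let $Y_s=x_s^\top\nu+\xi_s$, where $x_s$ is predictable and $\xi_s$ is conditionally $\frac12$-sub-Gaussian, and let $\mathbf V=\mathbf I+\sum_sx_sx_s^\top$. That theorem states that, with probability at least $1-\delta'$,

$$\Big\|\mathbf V^{-1}\sum_sx_sY_s-\nu\Big\|_{\mathbf V}\le\|\nu\|+\tfrac12\sqrt{\log\det\mathbf V+2\log(1/\delta')}.$$

Fix $(a,t)$ and put $\nu_i=U_t(\mathbf g_a(x^i))\in[0,1]$. Take $x_s=P_s$ and $Y_s=U_t(\mathbf f_{a,s})$ when $a_s=a$, and set both to zero otherwise. Then $Y_s\in[0,1]$ has conditional mean $x_s^\top\nu$, so the theorem applies by Hoeffding's lemma.

Since $\det\mathbf V_{a,t}\le(1+T)^N$, a union bound with $\delta'=\delta/(KT)$ gives $|P_t^\top\hat\nu_{a,t}-r_{a,t}|\le\beta'\|P_t\|_{\mathbf V_{a,t}^{-1}}$ for all $(a,t)$. The regret of round $t$ is then at most $2\beta'\ell_t$, where $\ell_t=\|P_t\|_{\mathbf V_{a_t,t}^{-1}}\le1$. By the matrix determinant lemma,

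$$\sum_t\ell_t^2\le2\sum_t\log(1+\ell_t^2)=2\sum_a\log\det\mathbf V_{a,T+1}\le2KN\log(1+T).$$

The Cauchy–Schwarz inequality completes the proof. □

## 6 Related Work

The model is due to [Yang *et al.*, 2020], and we know of no earlier correction of its main theorem. The closest valid result is in [Kirschner and Krause, 2019], which treats a single feedback by running UCB on mean features. It rests on the self-normalized inequality and determinant argument of [Abbasi-Yadkori *et al.*, 2011]. Proposition 5.2 carries that method over to the present model. Theorem 4.1 needs neither tool, has a better rate in $T$, and allows unbounded and adaptively chosen utilities. For linear rewards, the rate $\sqrt{T\log T}$ is also obtained in [Foster and Rakhlin, 2020], through an online regression oracle with its own regret analysis.

Algorithm 1 is a variant of EXP4 [Auer *et al.*, 2002]. Running EXP4 on a finite cover is a standard idea (see, e.g., [Bartlett, 2014]), and [Jin, 2026] recently applies expert methods to stochastic linear bandits. High-probability versions of EXP4 are given in [Beygelzimer *et al.*, 2011] and [Neu, 2015]. For bounded utilities, either could replace Lemma 4.3, up to constants. The analysis of [Neu, 2015] is the simplest we know. It combines a pathwise exponential-weights inequality, a separate concentration lemma applied twice, and a union bound. Lemma 4.3 replaces these steps with one expectation, which requires only second moments and directly controls the expected rewards in (1).

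The ingredients of that lemma also have precedents. The factor $p_a/v_a$ plays the role of the confidence bonus in [Auer *et al.*, 2002; Beygelzimer *et al.*, 2011]. Polynomial weight updates appear in [Cesa-Bianchi *et al.*, 2007], and $\psi$ and inequality (5) come from robust mean estimation [Catoni, 2012]. The closest idea is exploration by optimization [Lattimore and Szepesvári, 2020], in the high-probability form of [Foster *et al.*, 2022]. That method controls the instantaneous regret together with an exponential moment by solving a minimax problem in each round. Here the update is explicit and the inequality is checked by hand.

## 7 Conclusion

The UCB rule of [Yang *et al.*, 2020] can have linear regret because its averaged confidence width need not shrink. The rate $\mathcal O(\sqrt{T\log T})$ claimed for it is nevertheless attainable under the same hypotheses by a different rule, whose analysis reduces to one elementary inequality. That rule is computationally expensive. We leave open whether an efficient rule attains (6) in the same generality.
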